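\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\KL}{\operatorname{KL}}

\title{Locally Private Learning of Halfspaces\\ with Public Unlabeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We first show that no amount of public unlabeled data makes halfspaces learnable from polynomially many users under non-interactive local differential privacy. Even when the marginal distribution is known, reaching error $\alpha\le 0.49$ in dimension $d$ takes $\ep^{-2}d^{\Omega(\log\log d+\log(1/\alpha))}$ users, and no constant number of rounds brings this count down to a polynomial in $d/\alpha$. We then determine what is needed when the data has margin $\gamma$. A one-bit protocol, called MeanHinge, succeeds in any dimension with $O(\log(1/\alpha)/(\ep^2\alpha^2\gamma^4))$ users and $O(1/(\alpha^2\gamma^2))$ public examples. The previous distribution-free bound on both quantities was $\tilde O(d^{10}/(\ep^2\alpha^6\gamma^{12}))$. Moreover, in high dimension, our number of users is optimal up to a constant, even among sequentially interactive protocols. Our number of public examples is optimal up to logarithmic factors among protocols with polynomially many users whose randomizers do not depend on the public data.
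\end{abstract}

\section{Introduction}

Labeled examples are often held by individuals who do not trust the learner. Local differential privacy lets each of them randomize their example before sending it. Since every exchange with a large population is slow, one would like to collect all the messages in a single round. For halfspaces, this is very costly. Daniely and Feldman~\citep{df19} proved that one round requires exponentially many users, and Dagan and Feldman~\citep{df20} proved that a large margin does not remove the obstacle.

Unlabeled examples, on the other hand, are often public. Daniely and Feldman~\citep{df19} showed that they make one round sufficient for halfspaces of margin $\gamma$. As computed by Su, Xu, and Wang~\citep[Theorem~1]{sxw22}, their method needs $\tilde O(d^{10}/(\ep^2\alpha^6\gamma^{12}))$ users, and as many public examples, to reach error $\alpha$ in dimension $d$ at privacy level $\ep$. Su, Xu, and Wang removed the margin condition and obtained bounds linear in $d$, but only under assumptions on the distribution of the data. Can the margin condition be removed without such assumptions? If not, would a few more rounds help? And when there is a margin, how many examples of each kind are really needed? To our knowledge, these questions have remained open. The lower bounds just mentioned do not answer the first two, because they rely on the learner not knowing the marginal when it chooses what to ask about the labels.

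The next section answers the first two questions negatively. There is a fixed marginal under which one round needs a superpolynomial number of users, even to reach error $0.49$. To reach error $1/d$ with polynomially many users, $\Omega(\sqrt{\log d/\log\log d})$ rounds are needed, however much is known about the marginal.

For the third question, we use a surrogate loss whose risk depends on the labels only through one mean vector. The users supply this vector and the public data supplies the rest. We then prove lower bounds on both sample sizes. They show in particular that the dimension-free number of users is $\Theta(\log(1/\alpha)/(\ep^2\alpha^2\gamma^4))$, logarithm included.

\section{A General Lower Bound for Halfspaces}
\label{sect:lower}

Examples $(x,y)$ are drawn from an unknown distribution $P$ on $\Reals^d\times\{-1,+1\}$, and the error of a classifier $h$ is $P(h(x)\ne y)$. We say that $P$ is labeled by a halfspace if $y=\sgn(w\cdot x)$ almost surely for some $w$, with $\sgn(0)\eqdef-1$. We say that $P$ has \emph{margin} $\gamma$ if, for some unit vector $w$, we have $\|x\|\le1$ and $y\,w\cdot x\ge\gamma$ almost surely. We write $Pg$ for the expectation of $g$ under $P$. Logarithms are natural, and $c$ and $C$ denote positive absolute constants.

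Throughout, $\ep\in(0,1]$. An \emph{$\ep$-randomizer} $R$ maps an example to a random finite string, in such a way that $R(o\mid z)\le e^{\ep}R(o\mid z')$ for all strings $o$ and all examples $z,z'$. We write $RP$ for the distribution of its output when $z\sim P$.

A \emph{protocol} involves a server and $n$ users, who are split in advance into $r$ rounds. Each user holds an independent example from $P$. The server holds random coins and a public sample of $m$ independent unlabeled examples. Each user sends one message, through an $\ep$-randomizer that the server chooses from its coins, the public sample, and the messages of the earlier rounds. The server then outputs an arbitrary classifier. The protocol is \emph{non-interactive} if $r=1$. It is \emph{oblivious} if, in addition, the randomizers do not depend on the public sample. It \emph{learns} a family of distributions \emph{to error $\alpha$} if, for each member of the family, the output has error at most $\alpha$ with probability at least $2/3$. Our lower bounds place no limit on computation.

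We start by recalling how little one message reveals. The following lemma is a form of the information bounds of Duchi, Jordan, and Wainwright~\citep{djw18}.

\begin{lemma}\label{lem:contract}
Let $(P_v,P'_v)$ be a pair of distributions indexed by a random variable $v$. Suppose that $\E_v(P_vg-P'_vg)^2\le\rho^2$ for every fixed function $g$ with values in $[0,1]$. Then every fixed $\ep$-randomizer $R$ satisfies
\[
\E_v\KL(RP_v\,\|\,RP'_v)\ \le\ 3\ep^2\rho^2 .
\]
\end{lemma}
\begin{proof}
Let $q(o)\eqdef\inf_zR(o\mid z)$, so that $\sum_oq(o)\le1$. Strings with $q(o)=0$ are never sent. For the others, we can write $R(o\mid z)=q(o)\bigl(1+(e^\ep-1)g_o(z)\bigr)$ with $0\le g_o\le1$. Bounding $\KL$ by $\chi^2$ and using $RP'_v(o)\ge q(o)$, we get
\[
\KL(RP_v\,\|\,RP'_v)\ \le\ (e^\ep-1)^2\sum_oq(o)\,(P_vg_o-P'_vg_o)^2 .
\]
It remains to average over $v$ and to note that $(e^\ep-1)^2\le3\ep^2$.
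\end{proof}

We therefore look for two random halfspaces that disagree often, but whose difference is almost orthogonal to every fixed function. Fix an even integer $k\ge2$ and a width $\eta>0$, and put $N\eqdef2k+4$. Let $U_k$ be the Chebyshev polynomial of the second kind, defined by $U_k(\cos s)=\sin((k+1)s)/\sin s$. It has $k$ simple roots in $(-1,1)$ and is positive outside this interval. Let
\[
\phi(t)\ \eqdef\ \begin{cases}\sgn\bigl(U_k(t/\eta)\bigr)&\text{if }|t|<\eta,\\ 0&\text{otherwise.}\end{cases}
\]
The next lemma shows that $N$ dimensions are enough to hide this oscillating pattern.

\begin{lemma}\label{lem:hide}
Let $u$ and $v$ be independent standard Gaussian vectors in $\Reals^N$. For every $g:\Reals^N\to[-1,1]$, we have
\[
\E_v\bigl(\E_u\,\phi(v\cdot u)g(u)\bigr)^2\ \le\ \bigl(\eta^{k+1}/k!\bigr)^2 .
\]
Moreover, the density of $v\cdot u$ is at most $1$.
\end{lemma}
\begin{proof}
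Put $\rho_0\eqdef\eta^{k+1}/k!$. For $0\le j<k$, the substitution $t=\eta\cos s$ gives the classical identity
\[
\int\phi(t)U_j(t/\eta)\,dt\ =\ \eta\int_0^\pi\sgn\bigl(\sin((k+1)s)\bigr)\sin((j+1)s)\,ds\ =\ 0 ,
\]
because the sine series of the first factor contains only frequencies that are multiples of $k+1$. Hence $\phi$ is orthogonal to all polynomials of degree less than $k$. Subtracting from $e^{-i\omega t}$ its Taylor polynomial of degree $k-1$, we find that $\hat\phi(\omega)\eqdef\int\phi(t)e^{-i\omega t}dt$ satisfies
\begin{equation}\label{eq:low}
|\hat\phi(\omega)|\ \le\ \int_{-\eta}^{\eta}\frac{|\omega t|^k}{k!}\,dt\ \le\ 2\rho_0|\omega|^k .
\end{equation}

Now take any real function $a$ with $\E\,a(v)^2\le1$, and let $\Gamma(\omega)\eqdef\E\,a(v)g(u)e^{i\omega v\cdot u}$. The Gaussian density $\varphi$ on $\Reals^N$ is at most $(2\pi)^{-N/2}$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
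\[
|\Gamma(\omega)|^2\ \le\ \int\Bigl|\int g(u)\varphi(u)e^{i\omega v\cdot u}du\Bigr|^2\varphi(v)\,dv\ \le\ \frac{(2\pi)^{N/2}}{|\omega|^{N}}\int g^2\varphi^2\ \le\ |\omega|^{-N}.
\]
Thus $|\Gamma(\omega)|\le\min(1,|\omega|^{-k-2})$, which is integrable. By Fourier inversion, the signed measure $A\mapsto\E\,a(v)g(u)\mathbf 1(v\cdot u\in A)$ has density $\frac1{2\pi}\int\Gamma(\omega)e^{-i\omega t}d\omega$. Taking $a=g=1$ proves the last claim of the lemma. In general, Equation~\eqref{eq:low} gives
\[
\bigl|\E\,a(v)g(u)\phi(v\cdot u)\bigr|\ =\ \frac1{2\pi}\Bigl|\int\Gamma(\omega)\hat\phi(\omega)\,d\omega\Bigr|\ \le\ \frac{2\rho_0}{\pi}\Bigl(\frac1{k+1}+1\Bigr)\ \le\ \rho_0 .
\]
The first claim follows by taking the supremum over $a$.
\end{proof}

To withstand $r$ rounds, we nest $r$ copies of the pattern. Let $u=(u_1,\ldots,u_r)$ and $v=(v_1,\ldots,v_r)$ consist of independent standard Gaussian vectors in $\Reals^N$, and write $\phi_j\eqdef\phi(v_j\cdot u_j)$. For $b\in\{-1,+1\}$, let
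\begin{equation}\label{eq:F}
F_{v,b}(u)\ \eqdef\ \sum_{j=1}^r\phi_1\cdots\phi_{j-1}(1-\phi_j^2)\ +\ b\,\phi_1\cdots\phi_r .
\end{equation}
Exactly one of these $r+1$ terms is nonzero, so $F_{v,b}$ takes the values $\pm1$. The functions $F_{v,1}$ and $F_{v,-1}$ disagree exactly when $|v_j\cdot u_j|<\eta$ for all $j$. By Chebyshev's inequality, $\sum_j\|v_j\|^2\le4Nr$ except with probability $2/(9Nr)\le1/36$. Consequently, with probability at least $35/36$ over $v$,
\begin{equation}\label{eq:far}
\Pr_u\bigl(F_{v,1}(u)\ne F_{v,-1}(u)\bigr)\ \ge\ \Pr\Bigl(|Z|<\frac{\eta}{2\sqrt{Nr}}\Bigr)^{r},
\end{equation}
where $Z$ is a standard Gaussian variable. The idea of the next lemma is that round $j$ may reveal $v_j$, but reveals almost nothing about the terms that are multiplied by $\phi_j$.

\begin{lemma}\label{lem:rounds}
Let $\rho\ge\eta^{k+1}/k!$, and let $f_{v,b}$ be $\pm1$-valued functions of $u$ such that
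\begin{enumerate}
\item[(i)] $\Pr_{u,v}(f_{v,b}(u)\ne F_{v,b}(u))\le\rho^2$ for both values of $b$;
\item[(ii)] $\Pr_u(f_{v,1}(u)\ne f_{v,-1}(u))>2\alpha$ with probability at least $0.9$ over $v$.
\end{enumerate}
Let $P_{v,b}$ be the distribution of $(u,f_{v,b}(u))$. Whatever the value of $m$, any $r$-round protocol that learns the family $\{P_{v,b}\}$ to error $\alpha$ has $n\ge1/(300\,\ep^2\rho^2)$.
\end{lemma}
\begin{proof}
The marginal does not depend on $(v,b)$, so we treat the public sample as part of the coins. Let $\mathbb P_b$ be the joint law of $v$, the coins, and the messages when the users draw from $P_{v,b}$.

Let $G_j\in\{-1,0,1\}$ be the sum of the first $j$ terms of Equation~\eqref{eq:F}. Let $Q_{v,j}$ be the distribution in which $u$ is Gaussian and $y$ has conditional mean $G_j$. It depends only on $v_1,\ldots,v_j$. Define $\mathbb Q$ like $\mathbb P_b$, except that the users of round $j$ draw from $Q_{v,j}$. Then $\mathbb Q$ does not depend on $b$.

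Fix $b$ and $j$, and let $e(v)\eqdef\Pr_u(f_{v,b}\ne F_{v,b})$. We have $F_{v,b}-G_j=\phi_jH$, where $|H|\le1$ and $H$ involves neither $u_j$ nor $v_j$. For $g$ with values in $[0,1]$, put $g'(u)\eqdef g(u,1)-g(u,-1)$. Then
\[
|P_{v,b}\,g-Q_{v,j}\,g|\ =\ \tfrac12\bigl|\E_u(f_{v,b}-G_j)g'\bigr|\ \le\ e(v)+\tfrac12\bigl|\E_u\phi_jHg'\bigr| .
\]
Holding the $v_i$ with $i\ne j$ fixed, we apply Lemma~\ref{lem:hide} to the function $u_j\mapsto\E[Hg'\mid u_j]$. Since $e(v)^2\le e(v)$, this gives
\begin{equation}\label{eq:hybrid}
\E_{v_j}(P_{v,b}\,g-Q_{v,j}\,g)^2\ \le\ 2\,\E_{v_j}e(v)+\rho^2/2 .
\end{equation}

Under $\mathbb Q$, let us condition on the coins, on the messages sent before round $j$, and on the $v_i$ with $i\ne j$. The randomizers of round $j$ are then fixed, while $v_j$ is still standard Gaussian. By Lemma~\ref{lem:contract}, Equation~\eqref{eq:hybrid}, and (i), each user contributes at most $3\ep^2\cdot\frac52\rho^2$ to the chain rule for $\KL(\mathbb Q\,\|\,\mathbb P_b)$. By Pinsker's inequality, the total variation distance between $\mathbb Q$ and $\mathbb P_b$ is at most $2\ep\rho\sqrt n$.

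Let $E_b$ be the event that the output has error at most $\alpha$ under $P_{v,b}$. By (ii) and the triangle inequality, $\mathbb Q(E_1\cap E_{-1})\le0.1$. Therefore
\[
4/3\ \le\ \mathbb P_1(E_1)+\mathbb P_{-1}(E_{-1})\ \le\ 1.1+4\ep\rho\sqrt n ,
\]
and the bound on $n$ follows.
\end{proof}

To obtain our main result, it remains to realize these functions as halfspaces in a space whose dimension is much smaller than $1/\rho$.

\begin{theorem}\label{thm:main}
In each of the following cases, there is a marginal on $\Reals^d$ under which the stated bound holds for every $m$, even for protocols designed for this marginal.
\begin{enumerate}
\item[(a)] Let $k\ge2$ be even, $d\ge8^{k+2}$, and $0<\alpha\le0.49$. Any non-interactive protocol that learns halfspaces to error $\alpha$ has
\[
n\ \ge\ \frac1{300\,\ep^2}\Bigl(\frac{\sqrt k}{220\,\alpha}\Bigr)^{2k}.
\]
In particular, $n\ge\ep^{-2}d^{\,c(\log\log d+\log(1/\alpha))}$ for all $d\ge C$.
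\item[(b)] Let $d\ge C$ and $1\le r\le\sqrt{\log d}$. Any $r$-round protocol that learns halfspaces to error $1/d$ has
\[
n\ \ge\ \frac1{300\,\ep^2}\;d^{\;\log d/(48\,r^2\log\log d)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases, we take $x=\Psi(u)$, where $\Psi$ lists a fixed set of at most $d$ monomials and is padded with zeros. The sign of a polynomial in these monomials is a halfspace in $x$. A protocol that works on $x$ is also a protocol that works on $u$, so Lemma~\ref{lem:rounds} applies.

(a) Take $r=1$ and $\eta=10\alpha\sqrt N$. With $t=v\cdot u$, let
\[
f_{v,1}(u)\eqdef\sgn\bigl(U_k(t/\eta)\bigr)\quad;\quad f_{v,-1}(u)\eqdef\sgn\bigl((t^2-\eta^2)\,U_k(t/\eta)\bigr).
\]
These functions equal $F_{v,1}$ and $F_{v,-1}$ almost surely, which gives (i). The two polynomials have degree at most $k+2$ in $N$ variables, so $\binom{3k+6}{k+2}\le8^{k+2}$ monomials suffice.

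The function $\alpha\mapsto\Pr(|Z|<5\alpha)$ is concave, vanishes at $0$, and exceeds $0.98$ at $0.49$. It therefore exceeds $2\alpha$ on $(0,0.49]$, and Equation~\eqref{eq:far} gives (ii). Finally, $N\le4k$ implies $\eta\le20\alpha\sqrt k\le4^k$. Hence $\eta^{k+1}/k!\le\eta(e\eta/k)^k\le(220\alpha/\sqrt k)^k$, and we take this last quantity for $\rho$. The second claim follows by choosing the largest admissible $k$.

(b) Put $\lambda\eqdef\log d$, which we may assume to be large. Let $k$ be the largest even integer not exceeding $\lambda/(24r\log\lambda)$. Then $k\ge2$, $k\ge\lambda/(48r\log\lambda)$, and $Nr\le4kr\le\lambda$. Set
\[
\eta\eqdef d^{-1/(2r)}\quad;\quad\rho\eqdef\eta^k\quad;\quad\delta\eqdef e^{-\lambda^2}.
\]
The function $\phi$ has $k+2$ jumps, at points $\tau_i\in[-1,1]$. Away from them, $\phi(t)=\sum_ic_i\sgn(t-\tau_i)$ with $|c_i|\le1$. Call $t$ \emph{regular} if $\delta\le|t-\tau_i|\le1/\delta$ for all $i$. Each $t_j\eqdef v_j\cdot u_j$ has density at most $1$ and second moment $N$. The probability that some $t_j$ is not regular is thus at most
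\begin{equation}\label{eq:irregular}
r(N\delta+4N\delta^2)\ \le\ 2\lambda\delta\ \le\ \min\bigl(\rho^2,\,1/(100d)\bigr),
\end{equation}
where we used $\rho^2=e^{-k\lambda/r}\ge e^{-\lambda^2/2}$.

Newman's theorem~\citep{n64} states that, for every integer $q\ge5$, some rational function $S$ with numerator and denominator of degree at most $q+1$ satisfies $\bigl|S(z)-|z|\bigr|\le3e^{-\sqrt q}$ on $[-1,1]$. With $q=\lceil9\lambda^4\rceil$, this error is at most $3\delta^3$. Hence $S(\delta z)/(\delta z)$ is within $3\delta$ of $\sgn(z)$ whenever $\delta\le|z|\le1/\delta$. Summing over the jumps, we obtain polynomials $A$ and $B$, of degree at most $D\eqdef(k+2)(q+2)$, such that every regular $t$ satisfies
\[
B(t)\ne0\quad\text{and}\quad|A(t)/B(t)-\phi(t)|\le3(k+2)\delta .
\]

As a polynomial in the $\phi_j$, the right-hand side of Equation~\eqref{eq:F} has $2r+1$ monomials. Their coefficients are $\pm1$, their total degree is at most $r+1$, and their degree in each variable is at most $2$. Let us replace each $\phi_j$ by $A(t_j)/B(t_j)$. When all the $t_j$ are regular, the value changes by at most
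\[
(2r+1)\bigl((1+3(k+2)\delta)^{r+1}-1\bigr)\ <\ 1,
\]
so its sign is preserved. Multiplying by $\prod_jB(t_j)^2$ gives a polynomial in $u$, and we define $f_{v,b}$ to be its sign. This polynomial has degree at most $2D$ in each of the $Nr$ coordinates of $u$. The number of monomials needed is at most $(2D+1)^{Nr}\le(\lambda^6)^{4kr}\le d$.

Equation~\eqref{eq:irregular} gives (i). By Markov's inequality, it also shows that $\sum_b\Pr_u(f_{v,b}\ne F_{v,b})<1/d$ except with probability $1/50$ over $v$. Since $\Pr(|Z|<z)\ge z/2$ for $z\in[0,1]$, the right-hand side of Equation~\eqref{eq:far} is at least $d^{-1/2}(4\sqrt\lambda)^{-\sqrt\lambda}\ge3/d$. As $1/36+1/50<0.1$, condition (ii) holds with $\alpha=1/d$. Lemma~\ref{lem:rounds} now gives $n\ge d^{k/r}/(300\ep^2)$, which implies the claim.
\end{proof}

Theorem~\ref{thm:main} shows that some assumption, either on the margin or on the marginal, is unavoidable in the positive results of~\citep{df19,sxw22}. Its marginals are images of Gaussian distributions under polynomial maps, so they are easy to describe and to sample. The difficulty really comes from the lack of interaction. Indeed, halfspaces have polynomial statistical query dimension under every distribution~\citep{s08}. For a known marginal, the simulation of statistical queries in~\citep{klnrs11} therefore achieves error $1/2-1/\mathrm{poly}(d)$ in one round, and boosting~\citep{ad98} achieves any error with polynomially many rounds and users. Part (a) says that, in one round, this small advantage over random guessing cannot be raised to one percent with polynomially many users.

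The closest earlier separation for a known marginal is the masked parity class of Kasiviswanathan et al.~\citep{klnrs11}. There too, a first round reveals a key that is needed to read one more bit. That class was designed for the purpose, and Theorem~\ref{thm:main} produces the same behavior with halfspaces. Hiding a moment-matching pattern along a random direction is due to Diakonikolas, Kane, and Stewart~\citep{dks17}. Diakonikolas and Kane~\citep{dk22} combined it with a monomial embedding to prove hardness under Massart noise. In their construction the labels are noisy and the marginal depends on the hidden direction, whereas we need exact labels and a fixed marginal. Finally, the use of rational functions to combine several thresholds into one comes from Beigel, Reingold, and Spielman~\citep{brs95}.

\section{MeanHinge}
\label{sect:algo}

We now suppose that $P$ has margin $\gamma$. Since the users speak only once, we would like a surrogate risk in which the labels appear only through the vector $\E\,yx$. The quadratic risk splits in this way into the margins of the features and a label-free part (see, for example,~\citep{flmrr15}), but its minimizer need not separate separable data. Patrini et al.~\citep{pnnc16} observed that the same splitting holds for every loss whose odd part is linear. Within this family, we choose
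\[
\ell(z)\ \eqdef\ \max(|z|,\gamma/2)-z .
\]
This loss is convex and, like the hinge loss, satisfies
\begin{equation}\label{eq:sandwich}
(\gamma/2)\,\mathbf 1(z\le0)\ \le\ \ell(z)\ \le\ 2\max(\gamma/2-z,\,0).
\end{equation}
The protocol has three steps. The first is the usual random projection for large margins~\citep{av06}, and the second is a one-bit version of the mean estimator of~\citep{djw18}.

\paragraph{Projection:} Given a dimension $p<d$, the server draws a $p\times d$ matrix $\Pi$ with independent $\mathcal N(0,1/p)$ entries. If $p=d$, it takes the identity. Write $\bar x\eqdef\Pi x/\|\Pi x\|$. For $w\in\Reals^p$, the surrogate risk is
\begin{equation}\label{eq:split}
J(w)\ \eqdef\ \E\,\ell(y\,w\cdot\bar x)\ =\ \E\max(|w\cdot\bar x|,\gamma/2)-w\cdot\mu,\quad\text{where }\mu\eqdef\E\,y\bar x .
\end{equation}

\paragraph{Messages:} For user $i$, the server draws a standard Gaussian vector $g_i\in\Reals^p$. The user computes $\sgn(y_i\,g_i\cdot\bar x_i)$, flips it with probability $1/(1+e^\ep)$, and sends the resulting bit $s_i$. This is an $\ep$-randomizer, and it does not depend on the public sample. The server forms
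\[
\hat\mu\ \eqdef\ \frac{\sqrt{\pi/2}}{n\tanh(\ep/2)}\sum_{i=1}^ns_ig_i .
\]

\paragraph{Optimization:} From the public examples $x'_1,\ldots,x'_m$, the server builds the convex function
\[
\hat J(w)\ \eqdef\ \frac1m\sum_{j=1}^m\max(|w\cdot\bar x'_j|,\gamma/2)-w\cdot\hat\mu .
\]
It finds a point $\hat w$ that minimizes $\hat J$ over the unit ball to within $\alpha\gamma/12$, and outputs the halfspace $x\mapsto\sgn(\hat w\cdot\Pi x)$. Projected subgradient descent does this in $O((1+\|\hat\mu\|)^2/(\alpha\gamma)^2)$ steps.

\begin{theorem}\label{thm:upper}
There is a constant $C$ such that the following holds for all $\alpha,\beta\in(0,1/2]$. Let $p=\min\{d,\lceil C\gamma^{-2}\log(1/(\alpha\beta))\rceil\}$, and suppose that
\[
n\ \ge\ C\,\frac{p+\log(1/\beta)}{\ep^2\alpha^2\gamma^2}\quad;\quad m\ \ge\ C\,\frac{\log(1/\beta)}{\alpha^2\gamma^2}.
\]
Then, for every $P$ with margin $\gamma$, the output of MeanHinge has error at most $\alpha$ with probability at least $1-\beta$.
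\end{theorem}
\begin{proof}
Normalizing $x$ leaves $\bar x$ unchanged and can only increase the margin, so we assume that $\|x\|=1$. Let $w^*$ be a unit vector achieving the margin, and let $\bar w\eqdef\Pi w^*/\|\Pi w^*\|$. We first show that $J(\bar w)\le\alpha\gamma/4$ with probability at least $1-\beta/3$.

If $p=d$, then $J(\bar w)=0$. Otherwise, we use the chi-square tail bound~\citep{w19}: for fixed $z$ and $\tau\in(0,1)$, we have $\bigl|\|\Pi z\|^2-\|z\|^2\bigr|\le\tau\|z\|^2$ except with probability $2e^{-p\tau^2/8}$. Suppose that this holds for $w^*$, $x$, and $w^*\pm x$, with $\tau\le1/2$. Then $|\Pi w^*\cdot\Pi x-w^*\cdot x|\le\tau$ by polarization, and so $|\bar w\cdot\bar x-w^*\cdot x|\le2\tau/(1-\tau)\le4\tau$. It follows that
\[
\Pr_\Pi\bigl(y\,\bar w\cdot\bar x<\gamma-s\bigr)\ \le\ 8e^{-ps^2/128}\quad\text{for all }s>0,
\]
the case $s>2$ being trivial. By Equation~\eqref{eq:sandwich}, for $C$ large enough,
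\[
\E_\Pi J(\bar w)\ \le\ 16\int_{\gamma/2}^\infty e^{-ps^2/128}ds\ \le\ \frac{2048}{p\gamma}\,e^{-p\gamma^2/512}\ \le\ \frac{\alpha\beta\gamma}{12}.
\]
Markov's inequality gives the claim.

Now fix $\Pi$. For a unit vector $z$, we have $\E\,g_i\sgn(g_i\cdot z)=\sqrt{2/\pi}\,z$, and the flip multiplies this mean by $\tanh(\ep/2)\ge\ep/3$. Hence $\E\hat\mu=\mu$. For each unit vector $a$, the independent variables $s_i\,g_i\cdot a$ have the same absolute values as standard Gaussian variables, so they are sub-Gaussian with an absolute constant. A union bound over a $1/2$-net of the sphere, of size at most $5^p$, shows that with probability at least $1-\beta/3$,
\[
\|\hat\mu-\mu\|\ =\ O\Bigl(\ep^{-1}\sqrt{(p+\log(1/\beta))/n}\Bigr).
\]
For $\|w\|\le1$, the functions $x\mapsto\max(|w\cdot\bar x|,\gamma/2)$ take values in $[0,1]$. By the contraction lemma, their Rademacher complexity is at most $1/\sqrt m$. With probability at least $1-\beta/3$, all their empirical means are therefore within $2/\sqrt m+\sqrt{\log(6/\beta)/(2m)}$ of their expectations~\citep{mrt12}.

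On these events, Equation~\eqref{eq:split} gives $|\hat J-J|\le\alpha\gamma/12$ on the unit ball, for $C$ large enough. Hence $J(\hat w)\le J(\bar w)+3\cdot\alpha\gamma/12\le\alpha\gamma/2$. By Equation~\eqref{eq:sandwich}, the error of the output is at most $2J(\hat w)/\gamma\le\alpha$.
\end{proof}

The method of Daniely and Feldman~\citep{df19} also solves a convex problem whose label-dependent part can be estimated in advance. Here, the objective is $2$-Lipschitz in every dimension, and the privacy noise enters only once, as a linear perturbation.

\section{Optimality Results}

Could a more elaborate protocol use fewer examples? We consider the two sample sizes in turn.

\subsection{The number of users}

The next theorem shows that the dimension-free bound of Theorem~\ref{thm:upper} cannot be improved by knowing the marginal, or by letting the users speak one after the other.

\begin{theorem}\label{thm:users}
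Let $\gamma\le1/8$, $\alpha\le1/64$, and $d\ge C\gamma^{-2}\log(1/\alpha)$. For all $m$ and $r$, any protocol that learns the distributions with margin $\gamma$ to error $\alpha$ has
\[
n\ \ge\ c\,\frac{\log(1/\alpha)}{\ep^2\alpha^2\gamma^4}.
\]
\end{theorem}
\begin{proof}
Let $K\eqdef\lfloor1/(64\gamma^2)\rfloor\ge1$ and $L\eqdef\lfloor1/(4\alpha)\rfloor\ge16$. In dimension $O(\log L)$, there are unit vectors $e_1,\ldots,e_L$ whose pairwise inner products are at most $1/2$, as normalized random sign vectors show. Reserve $K$ disjoint blocks of coordinates of this size, and one extra coordinate. Let $\sqrt2\,x_{i,l}$ equal $e_l$ on block $i$, $1$ on the extra coordinate, and $0$ elsewhere. We take the marginal to be uniform on these $KL$ points, so the public sample can again be treated as coins.

For $\sigma\in\{1,\ldots,L\}^K$, we label $x_{i,l}$ positively exactly when $l=\sigma_i$. The vector $w=(e_{\sigma_1},\ldots,e_{\sigma_K},-3/4)$ has norm at most $\sqrt{2K}$ and satisfies $y\,w\cdot x\ge1/(4\sqrt2)$. The margin is thus at least $1/(8\sqrt K)\ge\gamma$.

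A classifier of error at most $\alpha$ errs on at most $\alpha KL\le K/4$ points, so it labels at least $3K/4$ blocks perfectly. For uniform $\sigma$, the expected fraction of perfectly labeled blocks is then at least $\frac23\cdot\frac34=\frac12$. Hence we can choose a block $i$, and fix the other entries of $\sigma$, so that a uniform $\sigma_i$ is recovered from the output with probability at least $1/2$.

The $L$ corresponding distributions are at pairwise total variation distance $2/(KL)$. By Lemma~\ref{lem:contract} with $v$ constant, and by the chain rule, the divergence between any two laws of the transcript is at most $12n\ep^2/(KL)^2$. Fano's inequality then gives
\[
\frac{12n\ep^2}{(KL)^2}\ \ge\ \frac12\log L-\log2\ \ge\ \frac14\log L ,
\]
which is the desired bound.
\end{proof}

\subsection{The number of public examples}

Without privacy, the number of labeled examples needed grows only like $1/\alpha$, up to logarithms. It may therefore seem wasteful to use $1/(\alpha\gamma)^2$ unlabeled ones. For oblivious protocols, however, this is necessary. The proof uses the moment-matching mixtures of product distributions of Dagan and Feldman~\citep{df20}. The additional step is to match the moments while keeping the two marginals very close.

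\begin{theorem}\label{thm:public}
Let $\alpha\le1/8$, $2\le n\le\exp(c\gamma^{-1/6})$, and $d\ge C\gamma^{-2}\log(n/(\alpha\gamma))$. Any oblivious protocol with $n$ users that learns the distributions with margin $\gamma$ to error $\alpha$ has
\[
m\ \ge\ \frac{c}{\alpha^2\gamma^2\log^8n}.
\]
\end{theorem}
\begin{proof}
We may assume that $d$ is even and that $m\le1/(\alpha\gamma)^2$. Put $k\eqdef\lceil\log_2n\rceil+5$, $\theta\eqdef4\gamma$, and $\kappa\eqdef4\alpha$. By choosing $c$ small, we make $\gamma k^6$ smaller than any given constant.

Let $U$ be uniform on $[\theta,\theta+1/4]^2$, and let $\xi^*\eqdef(\theta,-\theta)$. For $0\le i,j<k$, let $\Lambda_{ij}$ be the product of the Legendre polynomials of degrees $i$ and $j$ in the two coordinates, scaled to be orthonormal under $U$. Define
\[
\psi\eqdef\frac{\kappa}{1-\kappa}\sum_{i,j<k}\bigl(\Lambda_{ij}(-\xi^*)-\Lambda_{ij}(\xi^*)\bigr)\Lambda_{ij},
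\]
\[
\nu_1\eqdef(1-\kappa)(1+\psi)U+\kappa\,\delta_{\xi^*}\quad;\quad\nu_2\eqdef(1-\kappa)U+\kappa\,\delta_{-\xi^*},
\]
where $\delta_\xi$ is the point mass at $\xi$. Each $\Lambda_{ij}$ has the same integral under $\nu_1$ and $\nu_2$. So does every polynomial of degree less than $k$.

Each univariate factor of $\Lambda_{ij}$ is bounded by $\sqrt{2k}$ on $[\theta,\theta+1/4]$. Recall that a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $e^{k\sqrt{2s}}$ on $[-1-s,1+s]$. By the Markov brothers' inequality, its derivative is bounded by $k^2$ on $[-1,1]$. Since $\theta k^2$ is small, each factor is therefore $O(k^{1/2})$ on $[-\theta,\theta+1/4]$, with derivative $O(k^{5/2})$. Hence $|\Lambda_{ij}(-\xi^*)-\Lambda_{ij}(\xi^*)|=O(\gamma k^3)$, and
\begin{equation}\label{eq:psi}
U\psi^2=O(\alpha^2\gamma^2k^8)\quad;\quad|\psi|=O(\alpha\gamma k^6)\le1\ \text{ on the support of }U.
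\end{equation}
In particular, $\nu_1$ and $\nu_2$ are probability measures on $[-1/2,1/2]^2$.

Split the coordinates into two halves, and draw $a\in\{-1,+1\}^d$ uniformly. For $b\in\{1,2\}$, an example from $P_{a,b}$ is generated as follows. Draw $\xi\sim\nu_b$. Draw $z\in\{-1,+1\}^d$ with independent coordinates, such that $\E\,a_lz_l$ equals $\xi_1$ on the first half and $\xi_2$ on the second. Draw an independent uniform label $y$, and set $x=yz/\sqrt d$.

Under $\nu_b$, we have $\xi_b\ge4\gamma$. Let $w_b$ be the normalized restriction of $a$ to half $b$. By Hoeffding's inequality, $y\,w_b\cdot x\ge\gamma$ except with probability $\zeta\eqdef e^{-d\gamma^2}$. Thus $P_{a,b}$ is within total variation distance $\zeta$ of a distribution with margin $\gamma$. When run on $P_{a,b}$, the protocol therefore has error at most $\alpha+\zeta<2\alpha$ with probability at least $2/3-(n+m)\zeta\ge0.6$.

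The atoms of $\nu_1$ and $\nu_2$ generate the same inputs with opposite labels. The errors of any classifier under $P_{a,1}$ and $P_{a,2}$ thus sum to at least $\kappa=4\alpha$. Consequently, the two joint laws of $a$, the coins, the messages, and the public sample are at total variation distance at least $0.2$. By Pinsker's inequality, their divergence is at least $0.08$. Because the protocol is oblivious, this divergence is the sum of the contributions of the messages and of the public examples, which we now bound.

For $g$ with values in $[0,1]$, let $\hat g_S$ be the Fourier coefficients on the cube of $z\mapsto\E_y\,g(yz/\sqrt d,y)$. Writing $S_1$ and $S_2$ for the parts of $S$ in the two halves, we have
\[
P_{a,1}\,g-P_{a,2}\,g\ =\ \sum_S\hat g_S\Bigl(\prod_{l\in S}a_l\Bigr)\int\xi_1^{|S_1|}\xi_2^{|S_2|}\,d(\nu_1-\nu_2).
\]
The integral vanishes if $|S|<k$, and is at most $2^{1-k}$ in absolute value otherwise. By Parseval's identity, $\E_a(P_{a,1}g-P_{a,2}g)^2\le4^{1-k}$. By Lemma~\ref{lem:contract}, the messages contribute at most $12n4^{-k}\le0.01$.

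Given $a$, an unlabeled example is a randomized function of $y\xi$, and this function is the same for both values of $b$. The two atoms give the same law to $y\xi$, so the $\chi^2$ divergence between the two laws of $y\xi$ is $(1-\kappa)U\psi^2$. By data processing, the public examples contribute at most $m\,U\psi^2$. We conclude that $m\,U\psi^2\ge0.07$, and Equation~\eqref{eq:psi} completes the proof.
\end{proof}

\section{Conclusion}

We have shown that public unlabeled data cannot replace interaction in the locally private learning of general halfspaces. Even with a known marginal, polynomially many users do not suffice in any constant number of rounds. With a margin, one round and one bit per user attain the optimal dimension-free count of $\Theta(\log(1/\alpha)/(\ep^2\alpha^2\gamma^4))$ users. Two quantitative questions are not settled here. We have no upper bound that matches the superpolynomial growth in Theorem~\ref{thm:main}. Also, Theorem~\ref{thm:public} leaves open whether a server that inspects the public sample before choosing its randomizers can manage with a smaller one.

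\end{document}
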